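\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\XI}{\Xx_{INF}}
\newcommand{\XF}{\Xx_{VF}}

\begin{document}
\title{Control Closure Certificates: A Counterexample, a Repair, and a Short Soundness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Soundness of Control Closure Certificates}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short soundness proof for an amended form of the control closure certificates (C$^3$s) of Murali, Oumer, and Zamani.
Their main theorem states that a C$^3$ yields a controller that visits one set infinitely often and another only finitely often.
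As printed in the arXiv version, this theorem is false: for every counter bound, a finite chain with affine certificate functions refutes it.
We amend the definition by widening one index range and adding one condition at the counter bound.
Soundness then follows from a single decreasing chain of sets, which handles both objectives at once.
When the certificate functions do not depend on the counter, as in the original case studies, our proof gives the theorem exactly as printed.
We also show that, if arbitrary functions are allowed, an amended certificate exists whenever the desired controller does.
\end{abstract}

\section{Introduction}

We revisit the soundness of control closure certificates~\cite{ccc}, a proof rule for designing controllers of discrete-time systems against $\omega$-regular specifications.
The central result of~\cite{ccc} is its Theorem~6.
It asserts that a certificate yields a controller under which a set $\XI$ is visited infinitely often and a set $\XF$ only finitely often.
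Its justification combines the proofs of Theorems~2 and~5 of that paper.
The first invokes Ramsey's theorem.
The second splits into cases on the value of a counter and relies on a further theorem about unbounded counters.

Our aim is to replace these arguments by one short proof.
This cannot be done for the statement as printed, because that statement is false.
We therefore prove an amended statement with the same conclusion, and show that each amendment is needed.
Throughout, we refer to the arXiv version of~\cite{ccc} from August 2025, which we have not compared with the proceedings version.

\smallskip\noindent\textbf{Nested sets.}
A closure certificate assigns to each state $x$ a set $R(x)$ that contains the successor $x'$ of $x$ and satisfies $R(x')\subseteq R(x)$.
Along a trajectory these sets shrink, so each contains all later states.
A nonnegative ranking function that drops by a fixed amount between related states of a region then bounds the number of visits to that region.

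\smallskip\noindent\textbf{Counters.}
To handle infinite visits, the certificates of~\cite{ccc} use sets $R_{j,\ell}(x)$.
The indices count visits to $\XI$ at the start and at the end of a path, up to a bound.
We follow a single trajectory and fix the second index by the \emph{final} value of its bounded counter.
This again gives one shrinking chain, provided that the chain survives an overflow of the counter.
The printed conditions do not ensure this, and our added condition does.

\smallskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We refute the printed theorem for every counter bound (Lemma~\ref{lem:false}).
\item We give a short, self-contained soundness proof for the amended certificates (Theorem~\ref{thm:main}). It yields the printed theorem for counter-independent certificates, and the finite-visit theorem of~\cite{ccc} with a uniform decrement (Corollary~\ref{cor:printed}).
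\item We show that the amended rule is complete when the functions are not restricted to a template (Theorem~\ref{thm:complete}). It therefore applies to every system for which the printed conclusion is true, though possibly with different functions.
\end{itemize}

\noindent\textbf{Related works.}
Transition invariants are due to Podelski and Rybalchenko~\cite{pr}.
Murali, Trivedi, and Zamani~\cite{cc} turned them into closure certificates, in analogy with barrier certificates~\cite{pj}.
The descent argument that ends our proof is the one in~\cite[Theorem~5]{cc}, which treats finite visits to a single region and does not use Ramsey's theorem.
The counter, the controller, and all conditions other than our amendments come from~\cite{ccc}.
Later work studies families of closure certificates indexed by path length~\cite{icc} and vector-valued certificates~\cite{vcc}.
In~\cite{icc} the last member of the family is closed under further steps, which serves a purpose similar to our added condition.
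Rules that pair state invariants with ranking functions appear in~\cite{dm,cggkz}.
Our completeness proof combines two standard ideas: memoryless attractor strategies (see~\cite{zielonka}) and the use of the exact transitive closure as an invariant~\cite{pr}.
We know of no earlier counterexample to, or correction of, the theorem considered here.

\section{Preliminaries}

We write $\N=\{0,1,\ldots\}$.
We identify a relation $R\subseteq\Xx\times\Xx$ with the map $x\mapsto R(x)=\{y\mid (x,y)\in R\}$.

\subsection{Discrete-time Control Systems}
A control system $\Sys=(\Xx,\Xx_0,U,f)$ consists of a state set $\Xx$, initial states $\Xx_0\subseteq\Xx$, a nonempty input set $U$, and a map $f:\Xx\times U\to\Xx$.
A state sequence $\langle x_0,x_1,\ldots\rangle$ satisfies $x_{n+1}=f(x_n,u_n)$ for some inputs $u_n\in U$.
A controller with memory $\{0,\ldots,J\}$ gives a nonempty set $\kappa(x,j)\subseteq U$ for each state $x$ and memory value $j$, together with a rule for updating the memory, which starts at $0$.
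Its trajectories are the state sequences with $x_0\in\Xx_0$ and $u_n\in\kappa(x_n,j_n)$, where $j_n$ is the memory at time $n$.
Our proofs need no compactness or continuity.

\subsection{Parity Automata}
A deterministic parity automaton (DPA) $\Aa=(\Sigma,Q,q_0,\delta,Acc)$ has a finite state set $Q$, a total transition function $\delta:Q\times\Sigma\to Q$, and priorities $Acc:Q\to\N$.
It accepts a word if the least priority that occurs infinitely often in the run is even.
Given a labeling $\Ll:\Xx\to\Sigma$, the product $\Sys\otimes\Aa$ has states $\Xx\times Q$, initial states $\Xx_0\times\{q_0\}$, and transitions $((x,q),u)\mapsto(f(x,u),\delta(q,\Ll(x)))$.

\subsection{Problem Statement}
Fix subsets $\XI$ and $\XF=\bigcup_{r=1}^p\Xx_{VF_r}$ of $\Xx$.
A state sequence \emph{meets the objective} if it visits $\XI$ infinitely often and $\XF$ only finitely often.
We seek a controller all of whose trajectories meet the objective.

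\section{Control Closure Certificates (C$^3$s)}

We first recall the printed conditions and refute them.
We then state the amended conditions and prove that they are sound.

Fix a counter bound $J\in\N$, called $j_{\max}$ in~\cite{ccc}.
A certificate consists of functions $\Tt_{j,\ell}:\Xx\times\Xx\to\R$ for $0\le j,\ell\le J+1$, and functions $\Zz_r,\Vv_j:\Xx\times\Xx\to\R_{\ge0}$ for $1\le r\le p$ and $0\le j\le J$.
Only the sign of $\Tt_{j,\ell}$ matters, so we put
\[
R_{j,\ell}(x)=\{y\in\Xx\mid \Tt_{j,\ell}(x,y)\ge0\}.
\]
Given $x$ and $j$, we write $k=j+1$ if $x\in\XI$, and $k=j$ otherwise.

\subsection{The Printed Conditions}

The following is~\cite[Definition~9]{ccc} in this notation.\footnote{That definition declares the functions $\Tt_{j,\ell}$ only up to index $j_{\max}$. Its conditions, and Theorem~6 there, use indices up to $j_{\max}+1$, as we do.}

\begin{definition}\label{def:printed}
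The functions above form a \emph{printed C$^3$} if the following hold.
For all $x\in\Xx$ and $0\le j\le J$, there is $u\in U$ with
\begin{equation}\label{eq:step}
f(x,u)\in R_{j,k}(x).
\end{equation}
For all $x\in\Xx$, $u\in U$, and $0\le j\le J$, and for $\ell=j+1$,
\begin{equation}\label{eq:closure}
f(x,u)\in R_{j,k}(x)\implies R_{k,\ell}(f(x,u))\subseteq R_{j,\ell}(x).
\end{equation}
For all $x_0\in\Xx_0$,
\begin{equation}\label{eq:fold}
R_{0,J+1}(x_0)\subseteq R_{0,J}(x_0).
\end{equation}
For all $x_0\in\Xx_0$, $1\le r\le p$, and $0\le\ell_1\le\ell_2\le J+1$, there is $\xi>0$ such that for all $z,z'\in\Xx_{VF_r}$,
\begin{equation}\label{eq:fin}
z\in R_{0,\ell_1}(x_0)\wedge z'\in R_{\ell_1,\ell_2}(z)\implies \Zz_r(x_0,z')\le\Zz_r(x_0,z)-\xi.
\end{equation}
For all $0\le j\le J$, there is $\xi>0$ such that for all $x_0\in\Xx_0$ and $z,z'\in\Xx\setminus\XI$,
\begin{equation}\label{eq:inf}
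z\in R_{0,j}(x_0)\wedge z'\in R_{j,j}(z)\implies \Vv_j(x_0,z')\le\Vv_j(x_0,z)-\xi.
\end{equation}
\end{definition}

Theorem~6 of~\cite{ccc} claims that a printed C$^3$ yields a controller that enforces the objective.
The restriction $\ell=j+1$ may be a misprint, since~\cite[Definition~8]{ccc} uses $j<\ell\le J+1$.
However, no choice of range for $\ell$ saves the claim.

\begin{lemma}\label{lem:false}
For every $J\in\N$, there is a finite system with a printed C$^3$, satisfying~\eqref{eq:closure} for every $\ell$, whose only trajectory visits $\XI$ finitely often and $\XF$ infinitely often.
\end{lemma}

\begin{proof}
Take $\Xx=\{0,\ldots,J+2\}$, $\Xx_0=\{0\}$, a single input, and $f(x)=\min(x+1,J+2)$.
Let $\XF=\{J+2\}$ and $\XI=\Xx\setminus\XF$.
The trajectory reaches $J+2$ and stays there.
Set $\Zz_r=\Vv_j=0$ and
\[
\Tt_{j,\ell}(x,y)=(x-j)-y+J+1 .
\]
Since $f(x)-k=x-j$, we have $\Tt_{j,k}(x,f(x))=J+1-k\ge0$ for $j\le J$, and $\Tt_{k,\ell}(f(x),y)=\Tt_{j,\ell}(x,y)$.
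These give~\eqref{eq:step} and~\eqref{eq:closure}.
Condition~\eqref{eq:fold} holds because $\Tt_{j,\ell}$ does not depend on $\ell$.
Conditions~\eqref{eq:fin} and~\eqref{eq:inf} concern only $z=J+2$, and are vacuous because $\Tt_{0,\ell}(0,J+2)=-1$.
\qed
\end{proof}

The same example refutes~\cite[Theorem~5]{ccc}, the version for infinite visits alone, and locates the gap in its proof.
That proof extends $\Tt_{0,J}(x_0,x_n)\ge0$ from $n$ to $n+1$, which adds a step at the \emph{end} of a path.
Condition~\eqref{eq:closure} only allows a step to be added at the \emph{start}.
In the example, $\Tt_{0,J}(0,J+1)=0$ but $\Tt_{0,J}(0,J+2)=-1$.

\subsection{C$^3$s for Finite and Infinite Visits}

When the counter overflows, condition~\eqref{eq:closure} refers to $R_{J+1,J+1}$.
Nothing in Definition~\ref{def:printed} prevents this relation from being empty.
We add the missing requirement.

\begin{definition}\label{def:amended}
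An \emph{amended C$^3$} is a printed C$^3$ that satisfies~\eqref{eq:closure} for all $k\le\ell\le J+1$ and, for all $x\in\Xx$,
\begin{equation}\label{eq:link}
R_{J,J}(x)\cup R_{J,J+1}(x)\subseteq R_{J+1,J+1}(x).
\end{equation}
\end{definition}

Appendix~\ref{ap:needed} shows that soundness fails if we omit either inclusion in~\eqref{eq:link}, the case $\ell=j$ of~\eqref{eq:closure}, or its cases $\ell\ge j+2$.

\begin{theorem}\label{thm:main}
Given an amended C$^3$, consider the controller
\[
\kappa(x,j)=\{u\in U\mid f(x,u)\in R_{j,k}(x)\}
\]
with memory update $j\mapsto\min(k,J)$.
Every trajectory of $\kappa$ visits $\XI$ infinitely often and $\XF$ only finitely often.
\end{theorem}

\begin{proof}
The sets $\kappa(x,j)$ are nonempty by~\eqref{eq:step}.
Fix a trajectory, and let $j_n,k_n$ be the values of $j,k$ at time $n$, so that $x_{n+1}\in R_{j_n,k_n}(x_n)$.
The memory is nondecreasing and bounded, so it equals some $c$ from some time $N$ on.
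Put
\[
L=\begin{cases}\{c\}&\text{if }c<J,\\ \{J,J+1\}&\text{if }c=J,\end{cases}
\qquad
S_n=\bigcup_{\ell\in L}R_{j_n,\ell}(x_n).
\]
We claim that $S_{n+1}\subseteq S_n$ for all $n$.
If $k_n\le J$, then $j_{n+1}=k_n\le c$, and the claim is~\eqref{eq:closure} applied to each $\ell\in L$.
Otherwise $j_n=j_{n+1}=c=J$, and~\eqref{eq:link} followed by~\eqref{eq:closure} gives
\[
S_{n+1}\subseteq R_{J+1,J+1}(x_{n+1})\subseteq R_{J,J+1}(x_n)\subseteq S_n .
\]
For $n\ge N$ we have $k_n\in L$, and so $x_{n+1}\in S_n$.
Also $S_0=R_{0,c}(x_0)$, by~\eqref{eq:fold} when $c=J$.
As the sets are nested, for all $N<m<n$ we obtain
\[
x_m\in R_{0,c}(x_0)\qquad\text{and}\qquad x_n\in R_{c,\ell}(x_m)\ \text{ for some }\ell\in L .
\]

By~\eqref{eq:fin}, after time $N$ the value $\Zz_r(x_0,\cdot)$ drops from each visit to $\Xx_{VF_r}$ to the next by a fixed positive amount, the least $\xi$ over $\ell\in L$.
Since $\Zz_r\ge0$, each of the $p$ sets $\Xx_{VF_r}$ is visited only finitely often.

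If $m>N$ and $x_m,x_{m+1}\notin\XI$, then $k_m=c$ and $x_{m+1}\in R_{c,c}(x_m)$.
By~\eqref{eq:inf}, the value $\Vv_c(x_0,\cdot)$ drops by a fixed positive amount at this step.
Since $\Vv_c\ge0$, the trajectory cannot remain outside $\XI$ forever.
\qed
\end{proof}

Taking $\XF=\emptyset$ gives the amended form of~\cite[Theorem~5]{ccc}.
In two situations no amendment is required.

\begin{corollary}\label{cor:printed}
\begin{enumerate}
\item If all functions $\Tt_{j,\ell}$ of a printed C$^3$ are equal, then some controller enforces the objective.
\item Suppose that one function $\Tt$ and functions $\Zz_r\ge0$ satisfy~\eqref{eq:step}, \eqref{eq:closure}, and~\eqref{eq:fin} with the counter indices erased. Then a memoryless controller ensures that $\XF$ is visited only finitely often.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case,~\eqref{eq:closure} is the same formula for every $\ell$, and~\eqref{eq:link} is trivial.
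In the second case, also take $J=0$, $\XI=\Xx$, and $\Vv_0=0$, so that~\eqref{eq:fold} is trivial and~\eqref{eq:inf} is vacuous.
Theorem~\ref{thm:main} applies in both cases.
\qed
\end{proof}

The second part is~\cite[Theorem~2]{ccc}, with $\xi$ chosen before $z,z'$ as in the proof given there.\footnote{Definition~4 of~\cite{ccc} prints these quantifiers in the other order, which is unsound. Take $f(x)=x/2$ on $[0,1]$, $\Xx_0=\{1\}$, $\XF=(0,1]$, $\Tt(x,y)=x/2-y$, ranking function $z$, and $\xi=z/2$.}
The case studies of~\cite{ccc} use functions without counter indices, so the gap does not affect them.
We have not rechecked their numerical data.

\begin{remark}\label{rem:unbounded}
When $c<J$, the proof uses neither~\eqref{eq:fold} nor~\eqref{eq:link}.
This gives the unbounded-counter result~\cite[Theorem~4]{ccc}, provided that its closure condition is required for $\ell\ge j$ instead of the printed $\ell\ge j+1$.
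Indeed, if a trajectory of that controller visited $\XI$ exactly $c<\infty$ times, the proof with $J=c+1$ and $\XF=\emptyset$ would give a contradiction.
\end{remark}

We next show that the amendments exclude no system for which the objective can be enforced.

\begin{theorem}\label{thm:complete}
Suppose that from every initial state, some state sequence meets the objective.
Then there is an amended C$^3$ with $J=1$, whose functions need not be continuous.
\end{theorem}

The proof is in Appendix~\ref{ap:complete}.

\subsection{C$^3$s for $\omega$-regular Specifications}

Parity objectives are handled on the product, as in~\cite[Section~3.3]{ccc}.

\begin{corollary}
Let $\Aa$ be a DPA and let $d$ be even.
Suppose that $\Sys\otimes\Aa$ has an amended C$^3$, where all states in $\XI$ have priority at most $d$, and $\XF$ contains all states of odd priority below $d$.
Then some controller with memory $Q\times\{0,\ldots,J\}$ ensures that $\Aa$ accepts the label sequence of every trajectory of $\Sys$.
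\end{corollary}

\begin{proof}
Use the controller of Theorem~\ref{thm:main} on the product.
The least priority seen infinitely often is at most $d$, and it is not an odd number below $d$.
Hence it is even.
\qed
\end{proof}

\section{Conclusion}
We showed that the main theorem on control closure certificates fails as printed, and that it holds after widening one index range and adding one condition at the counter bound.
A single chain of nested sets proves both the finite-visit and the infinite-visit guarantee.
The amended rule is complete for unrestricted functions.
We have not studied how the amendments affect the existence of polynomial certificates of a fixed degree.

\begin{thebibliography}{9}
\bibitem{cggkz} Chatterjee, K., Goharshady, A.K., Goharshady, E.K., Karrabi, M., \v{Z}ikeli\'c, D.: Sound and complete witnesses for template-based verification of LTL properties on polynomial programs. In: FM (2024)
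\bibitem{dm} Dimitrova, R., Majumdar, R.: Deductive control synthesis for alternating-time logics. In: EMSOFT (2014)
\bibitem{ccc} Murali, V., Oumer, M.A., Zamani, M.: Control closure certificates. arXiv:2508.03947 (2025). Conference version in ATVA 2025
\bibitem{cc} Murali, V., Trivedi, A., Zamani, M.: Closure certificates. In: HSCC (2024). arXiv:2305.17519
\bibitem{icc} Oumer, M.A., Murali, V., Zamani, M.: Interpolation-inspired closure certificates. arXiv:2602.12436 (2026)
\bibitem{vcc} Oumer, M.A., Murali, V., Zamani, M.: Vector certificates for $\omega$-regular specifications. arXiv:2603.00379 (2026)
\bibitem{pr} Podelski, A., Rybalchenko, A.: Transition invariants. In: LICS (2004)
\bibitem{pj} Prajna, S., Jadbabaie, A.: Safety verification of hybrid systems using barrier certificates. In: HSCC (2004)
\bibitem{zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science \textbf{200}, 135--183 (1998)
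\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:complete}}\label{ap:complete}

\begin{proof}
We first choose a successor $g(x)\in f(x,U)$ for each state $x$.
Let $W$ be the set of states that begin a state sequence avoiding $\XF$ and visiting $\XI$ infinitely often.
Such a sequence lies entirely in $W$.
Hence each $x\in W$ has a successor in $W$, and a finite distance to $\XI$ along paths inside $W$.

For $x\in W$, let $g(x)$ be a successor in $W$ that minimizes this distance.
For $x\notin W$, let $g(x)$ be the next state on a shortest path to $W$ if there is one, and any successor otherwise.
By hypothesis, every initial state can reach $W$.
Its $g$-orbit therefore enters $W$ and stays there.
Inside $W$ the distance to $\XI$ decreases whenever it is positive, so the orbit meets the objective.

Define two transitive relations $A\subseteq O$ by
\begin{align*}
O(x)&=\{g^n(x)\mid n\ge1\},\\
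A(x)&=\{g^n(x)\mid n\ge1\text{ and }g^i(x)\notin\XI\text{ for all }0\le i<n\}.
\end{align*}
Take $R_{0,0}=R_{1,1}=A$, and $R_{j,\ell}=O$ for all other indices.
Let $\Tt_{j,\ell}$ be $0$ on $R_{j,\ell}$ and $-1$ elsewhere.

Condition~\eqref{eq:step} holds with the successor $g(x)$.
In~\eqref{eq:closure}, either $\ell=k=j$ and all three relations equal $A$, or $\ell>j$ and $R_{j,\ell}=O$.
Transitivity gives the inclusion in both cases.
Conditions~\eqref{eq:fold} and~\eqref{eq:link} hold because $R_{0,1}=R_{2,2}=O$.

Let $\Zz_r(x_0,z)$ be the number of $n\ge0$ with $g^n(z)\in\XF$.
Let $\Vv_j(x_0,z)$ be the least $n\ge0$ with $g^n(z)\in\XI$.
Both are finite when $x_0\in\Xx_0$ and $z\in O(x_0)$, and we set them to $0$ for all other pairs.
For such $x_0$ and $z$, the first drops by at least $1$ from $z\in\XF$ to any $z'\in O(z)$.
The second drops by at least $1$ from $z$ to any $z'\in A(z)$.
Thus~\eqref{eq:fin} and~\eqref{eq:inf} hold with $\xi=1$.
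\qed
\end{proof}

\section{Each Amendment Is Needed}\label{ap:needed}

Each example below has $\Xx=\{0,\ldots,M\}$, $\Xx_0=\{0\}$, a single input, $f(x)=\min(x+1,M)$, $\XF=\emptyset$, and $\Vv_j(x_0,z)=M-z$.
In each, $M\notin\XI$, so the objective fails.
Each satisfies Definition~\ref{def:amended} except for the requirement named.
We write $G$ for the graph of $f$, and relations not listed are empty.

\begin{enumerate}
\item[(a)] \emph{Without $R_{J,J}\subseteq R_{J+1,J+1}$.}
Take $J=0$, $M=2$, $\XI=\{0\}$, $R_{0,0}=G$, and $R_{0,1}=R_{1,1}=\{(0,1)\}$.
\item[(b)] \emph{Without $R_{J,J+1}\subseteq R_{J+1,J+1}$.}
Take $J=0$, $M=3$, $\XI=\{0,1,2\}$, $R_{0,0}=R_{1,1}=\{(0,1),(3,3)\}$, and $R_{0,1}=\{(0,1),(1,2),(2,3)\}$.
\item[(c)] \emph{Without~\eqref{eq:closure} for $\ell=j$.}
Take $J=0$, $M=2$, $\XI=\emptyset$, and $R_{0,0}=R_{1,1}=G$.
\item[(d)] \emph{Without~\eqref{eq:closure} for $\ell\ge j+2$.}
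Take $J=1$, $M=2$, $\XI=\{0,1\}$, $R_{0,0}=R_{1,1}=\{(2,2)\}$, $R_{0,1}=\{(0,1),(1,2)\}$, and $R_{1,2}=R_{2,2}=\Xx\times\Xx$.
\end{enumerate}

Conditions~\eqref{eq:step} and~\eqref{eq:fold}, and the retained parts of~\eqref{eq:link}, can be read off directly.
Condition~\eqref{eq:fin} is vacuous.
Condition~\eqref{eq:inf} is vacuous in (b) and (d), and concerns only $(z,z')=(1,2)$ in (a) and (c).

Condition~\eqref{eq:closure} is trivial at $x=M$.
Its other retained instances with a nonempty left-hand side are $R_{0,0}(2)\subseteq R_{0,0}(1)$ in (a), $R_{1,1}(3)\subseteq R_{0,1}(2)$ in (b), and $R_{1,1}(2)\subseteq R_{0,1}(1)$ and inclusions into $R_{1,2}(x)=\Xx$ in (d).
All of these hold.

Finally, example (c) with $R_{j,j}=G$ for every $j$ satisfies~\cite[Definition~7]{ccc} as printed.
The change of range in Remark~\ref{rem:unbounded} is therefore also needed.

\end{document}
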